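# Which symmetric spectra come from Hamiltonian delay eigenvalue problems with commensurate delays?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a real Hamiltonian delay eigenvalue problem is symmetric about both axes. In this work we study the converse. Suppose that a real problem of size $2n$ with delays $\pm\tau,\dots,\pm K\tau$ has a symmetric spectrum. Is there a Hamiltonian problem with the same size, delays and spectrum? We prove that the answer is yes for all such problems if and only if $nK$ is even, and in that case we construct the matrices explicitly. For odd $nK$ we identify a nonempty open set of symmetric spectra that no such Hamiltonian problem attains. Every spectrum outside this set is a limit of attainable ones, and is itself attainable under a generic regularity condition. Under the same condition, we determine which inertia patterns, and hence which sign characteristics of the simple imaginary eigenvalues, can accompany a given spectrum. A single congruence modulo 4 turns out to be the only obstruction.

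## 1. Introduction

We consider delay eigenvalue problems $M(\lambda)v=0$ with characteristic matrix
$$
M(\lambda)=\lambda I_{2n}-H(e^{\lambda\tau}),\qquad H(z)=\sum_{k=-K}^{K}H_kz^k, \tag{1.1}
$$
where $\tau>0$, $n,K\ge1$ and $H_k\in\mathbb R^{2n\times2n}$. Any of the $H_k$ may vanish. The problem is called *Hamiltonian* if
$$
(JH_{-k})^\top=JH_k\quad(k=0,\dots,K),\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}. \tag{1.2}
$$
This is the class of Appeltans and Michiels [1], for commensurate delays. It arises in the computation of $\mathcal H_\infty$-norms of time-delay systems [11]. By [1, Proposition 2.2], the spectrum of a Hamiltonian problem is symmetric about the real and the imaginary axis. The Arnoldi method of [1], like its predecessor for matrices [10], is designed to preserve this symmetry.

For matrices, symmetry is the only spectral consequence of the structure: every symmetric list of $2n$ numbers is the spectrum of a real Hamiltonian matrix (see [8] for this inverse problem). The goal of this paper is to decide whether the same holds with delays. Consider for instance
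$$
\det\begin{bmatrix}\lambda&-e^{\lambda}-\frac12e^{-\lambda}\\ e^{-\lambda}+\frac12e^{\lambda}&\lambda\end{bmatrix}=\lambda^2+\tfrac54+\cosh2\lambda .
$$
This spectrum is symmetric, but we shall see that no Hamiltonian problem with $n=K=\tau=1$ has it. Throughout, eigenvalues are counted with algebraic multiplicity. Our results are as follows.

1. If $nK$ is even, every symmetric spectrum of a problem (1.1) is attained by a Hamiltonian problem with the same $n$, $K$ and $\tau$ (Theorem 3.3).
2. If $nK$ is odd, a nonempty open set of symmetric spectra, described explicitly, is not attained. Its complement is the closure of the attained set, and every *regular* spectrum in the complement is attained (Theorem 5.2). Regularity is a generic condition, given in Definition 2.2.
3. For a regular spectrum, we characterize the possible inertias of the Hermitian matrices $J(\jmath\omega I-H(e^{\jmath\theta}))$, where $\jmath$ is the imaginary unit (Theorem 5.1). These inertias determine the signs attached to the simple imaginary eigenvalues.

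For odd $nK$, a nowhere dense set of non-regular spectra remains undecided.

The question asks for a structured determinantal representation of a bivariate polynomial. Symmetric and self-adjoint representations were studied by Dixon [3], Vinnikov [16], Helton and Vinnikov [5] and Hanselka [4]. Plestenjak [13] gave an explicit unstructured one of Hessenberg type. In these works transposition leaves the variables fixed, whereas in (1.2) it acts on both $\lambda$ and $z$. Over $\mathbb C$, and on curves of genus at least two, Zelaci [17] described vector bundles with such a symmetry by Prym varieties, and found two components distinguished by a parity. In one variable, parity also restricts the structured linearizations of alternating matrix polynomials [7]. None of these results decides the real problem above.

We borrow several tools. Section 3 combines a Hessenberg recurrence, as in [13], with interpolation points placed on lines, as in Radon [15]. Section 5 uses the spectral curve construction [2], scaled trace forms as in [4], and a residue argument of Mumford [12].

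The paper is organized as follows. Section 2 translates the question into one about polynomials. Section 3 contains the construction, Section 4 the obstruction, and Section 5 the classification. Section 6 gives two illustrations and Section 7 concludes.

## 2. Preliminary results

### 2.1. The characteristic polynomial

The polynomial $p(\lambda,z)=\det(\lambda I-H(z))$ has the form
$$
p(\lambda,z)=\lambda^{2n}+\sum_{j=1}^{2n}c_j(z)\lambda^{2n-j},\qquad c_j\in\operatorname{span}_{\mathbb R}\{z^l:|l|\le jK\}. \tag{2.1}
$$
The spectrum is the multiset of zeros of $D(\lambda)=p(\lambda,e^{\lambda\tau})$.

**Proposition 2.1.** *A polynomial of the form (2.1) is determined by its spectrum. The spectrum is symmetric about both axes if and only if*
$$
p(-\lambda,1/z)=p(\lambda,z). \tag{2.2}
$$

*Proof.* The function $D$ is entire of exponential type, and $D(\jmath\omega)/(\jmath\omega)^{2n}\to1$ as $\omega\to\pm\infty$. By Hadamard's theorem, two such functions with the same zeros differ by a factor $e^{a\lambda+b}$, and the limit forces this factor to be 1. The functions $\lambda^je^{l\lambda\tau}$ are linearly independent, so $D$ determines $p$. For the second claim, compare $D(\lambda)$ with $D(-\lambda)$. ∎

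Let $\mathcal P_{n,K}$ be the real affine space of polynomials satisfying (2.1) and (2.2). Open sets and limits of spectra refer to this space. We call $p\in\mathcal P_{n,K}$ *attainable* if it is the characteristic polynomial of a Hamiltonian problem (1.1).

### 2.2. A Cayley transformation

Put $\kappa=2K$ and
$$
z=\frac{1+t}{1-t},\qquad \mu=(1-t^2)^K\lambda,\qquad \hat H(t)=(1-t^2)^KH(z),\qquad P(\mu,t)=(1-t^2)^{2nK}p(\lambda,z).
$$
Give $\mu^jt^l$ the *weight* $\kappa j+l$. For a scalar or matrix $Y$, write $Y^\star(\mu,t)=Y(-\mu,-t)^\top$.

The polynomials $(1+t)^{K+k}(1-t)^{K-k}$, $|k|\le K$, form a basis of the polynomials of degree at most $\kappa$. Hence $\hat H$ ranges over all real matrix polynomials of degree at most $\kappa$. Likewise, $P$ ranges over all real polynomials of weight at most $2n\kappa$ that are monic of degree $2n$ in $\mu$. We have $P=\det(\mu I-\hat H)$. Condition (1.2) becomes $(J\hat H)^\star=J\hat H$, and (2.2) becomes $P^\star=P$. For $p\in\mathcal P_{n,K}$ we also set
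$$
P(\mu,\infty)=\lim_{t\to\infty}t^{-2n\kappa}P(t^\kappa\mu,t)=p(\mu,-1).
$$

### 2.3. Real zeros, imaginary zeros and inertia

We say that $p$ has a *real zero at* $t\in\mathbb R\cup\{\infty\}$ if $P(\cdot,t)$ has a real root. In terms of (1.1), the matrix $H(z)$ then has a real eigenvalue. For $t=\pm1$, the matrix $H_{\pm K}$ has one.

On the cylinder $\mathcal C=\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, the function
$$
f(\omega,\theta)=p(\jmath\omega,e^{\jmath\theta})
$$
is real and satisfies $f(-\omega,-\theta)=f(\omega,\theta)$. Its zero set $\Gamma$ is compact. The reflection $(\omega,\theta)\mapsto(-\omega,-\theta)$ has two fixed points, $o_0=(0,0)$ and $o_\pi=(0,\pi)$.

**Definition 2.2.** A polynomial $p\in\mathcal P_{n,K}$ is *exceptional* if $nK$ is odd, $p$ has no real zero, and $o_0$ and $o_\pi$ can be joined by a path in $\mathcal C\setminus\Gamma$. It is *regular* if

- (a) $P$ is irreducible over $\mathbb C$;
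- (b) $\nabla f\ne0$ on $\Gamma$;
- (c) $p$ has real zeros either at no $t$ or at infinitely many $t$.

**Lemma 2.3.** *The polynomials without real zeros form an open set, and so do the exceptional ones. The regular polynomials contain an open dense set.*

The proof is given in Appendix B.

For a Hamiltonian problem, the matrix $J(\jmath\omega I-H(e^{\jmath\theta}))$ is Hermitian with determinant $f$. Let $\nu(\omega,\theta)$ be the number of its negative eigenvalues. We call $\nu$ the *inertia function*. If (b) holds, it is an example of the following notion.

**Definition 2.4.** An *inertia pattern* for a regular $p$ is a locally constant function $\nu:\mathcal C\setminus\Gamma\to\mathbb Z$ such that $\nu(-\omega,-\theta)=\nu(\omega,\theta)$, $\nu=n$ for large $|\omega|$, and $\nu$ jumps by $\pm1$ across $\Gamma$.

The imaginary eigenvalues correspond to the intersections of $\Gamma$ with the helix $\theta=\omega\tau$. At a simple eigenvalue $\jmath\omega$ with eigenvector $v$, the function $\nu(\omega,\omega\tau)$ jumps by $-\operatorname{sign}(\jmath\,v^HJM'(\jmath\omega)v)$. Thus $\nu$ determines the sign characteristic of these eigenvalues.

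## 3. Construction of a Hamiltonian problem with a prescribed spectrum

The basic ingredient is a Hessenberg matrix whose minors are prescribed at certain nodes.

**Lemma 3.1.** *Let $b_1,\dots,b_m\in\mathbb R[t]$ have degree $\kappa$, and let their product have simple zeros. To each zero $\xi$ of $b_j$ assign a monic polynomial $g_\xi(\mu)$ of degree $j$, with $g_{\bar\xi}=\overline{g_\xi}$. Then there is a real lower Hessenberg $m\times m$ matrix polynomial $F(t)$ of degree at most $\kappa$, with superdiagonal $b_1,\dots,b_{m-1}$, such that the leading principal minors $d_j$ of $\mu I-F$ satisfy*
$$
d_j(\cdot,\xi)=g_\xi\quad\text{whenever } b_j(\xi)=0.
$$
*For any such $F$, put $d_0=1$ and $a_j=b_j\cdots b_{m-1}d_{j-1}$. Then:*

1. *the column $a=(a_1,\dots,a_m)^\top$ satisfies $(\mu I-F)a=d_me_m$, with $e_m$ the last unit vector;*
2. *if $l<m$ and $b_l(\xi)=0$, then $g_\xi$ divides $d_m(\cdot,\xi)$ and every $a_j(\cdot,\xi)$.*

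*Proof.* The minors obey the recurrence
$$
d_j=\mu d_{j-1}-\sum_{i=1}^jF_{ji}\,b_i\cdots b_{j-1}d_{i-1}. \tag{3.1}
$$
Suppose that the first $j-1$ rows are known, and let $b_j(\xi)=0$. At $t=\xi$, the polynomials $b_i\cdots b_{j-1}d_{i-1}$ have degrees $0,\dots,j-1$ in $\mu$. So the requirement $d_j(\cdot,\xi)=g_\xi$ determines the values $F_{ji}(\xi)$ uniquely, and conjugate nodes give conjugate values. Interpolation at the $\kappa$ zeros of $b_j$ gives real polynomials $F_{ji}$.

Assertion 1 restates (3.1). If $b_l(\xi)=0$, then $F(\xi)$ is block triangular, so $g_\xi$ divides $d_j(\cdot,\xi)$ for $j\ge l$. Moreover $a_j(\cdot,\xi)=0$ for $j\le l$. This proves assertion 2. ∎

A first consequence is that $\mathcal P_{n,K}$ is exactly the set of symmetric spectra of problems (1.1).

**Proposition 3.2.** *Every polynomial of the form (2.1) is the characteristic polynomial of a real, not necessarily Hamiltonian, problem (1.1).*

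*Proof.* Apply Lemma 3.1 with $m=2n$, nonreal nodes, and divisors $g_\xi$ of $P(\cdot,\xi)$. Suppose that $R=P-d_m$ is nonzero, of degree $r<m$ in $\mu$. Its leading coefficient has degree at most $(m-r)\kappa$. It vanishes at the zeros of $b_{r+1},\dots,b_m$, because there $R$ is divisible by a polynomial of degree greater than $r$. Hence it equals $\gamma b_{r+1}\cdots b_m$ with $\gamma\in\mathbb R$. Subtracting $\gamma b_m$ from $F_{m,r+1}$ preserves the properties of $F$ and lowers $r$. Repeating this, we reach $d_m=P$. ∎

**Theorem 3.3.** *Let $p\in\mathcal P_{n,K}$. If $nK$ is even, or if $p$ has a real zero at some $t_0\notin\{0,\infty\}$, then $p$ is attainable. One can take*
$$
\hat H=\begin{bmatrix}F&q\,e_ne_n^\top\\G&-F^\star\end{bmatrix}, \tag{3.2}
$$
*with $F$ lower Hessenberg, $G^\star=G$, and $q=q^\star$ a scalar polynomial.*

*Proof.* **Step 1: the nodes.** Choose a real even polynomial $q$ of degree $\kappa$ with simple zeros, as follows. If $K$ is even, its zeros form $K/2$ quadruples $\pm\xi,\pm\bar\xi$ off both axes. If $K$ is odd, they form $(K-1)/2$ such quadruples and one real pair $\pm t_0\neq0$, where $P(\cdot,t_0)$ has a real monic divisor of degree $n$. For even $n$ any real $t_0\neq0$ will do. For odd $n$ we use the real zero from the hypothesis.

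For one $\xi$ in each quadruple or pair, choose a monic divisor $g_\xi$ of $P(\cdot,\xi)$ of degree $n$, real if $\xi$ is real. Define $g_{-\xi}$ by
$$
P(\mu,\xi)=(-1)^ng_\xi(\mu)\,g_{-\xi}(-\mu), \tag{3.3}
$$
and extend the choice by conjugation. Since $P^\star=P$, relation (3.3) holds at every zero of $q$.

Next choose real $b_1,\dots,b_{n-1}$ of degree $\kappa$, with nonreal zeros, such that $q\prod_{j<n}b_jb_j^\star$ has simple zeros. At the zeros of $b_j$ choose monic divisors $g_\xi$ of $P(\cdot,\xi)$ of degree $j$, compatibly with conjugation. Apply Lemma 3.1 with $m=n$ and $b_n=q$, and write $d=d_n$.

**Step 2: a linear equation for $G$.** For any real $G=G^\star$, the matrix (3.2) satisfies $(J\hat H)^\star=J\hat H$. Lemma 3.1 gives
$$
(\mu I-F)^{-1}e_n=a/d,\qquad e_n^\top(\mu I+F^\star)^{-1}=-a^\star/d^\star,\qquad \det(\mu I+F^\star)=(-1)^nd^\star .
$$
Taking a Schur complement, we obtain
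$$
\det(\mu I-\hat H)=(-1)^n\,(dd^\star+q\,a^\star Ga).
$$
By (3.3), $N=((-1)^nP-dd^\star)/q$ is a polynomial. It satisfies $N^\star=N$ and has weight at most $(2n-1)\kappa$. Its coefficient of $\mu^{2n-1}$ is therefore a constant, which vanishes because $N^\star=N$.

It suffices to solve $a^\star Ga=N$ with $G$ real of degree at most $\kappa$, since $(G+G^\star)/2$ is then also a solution.

**Step 3: solving the equation.** Let $\mathcal N$ be the space of real polynomials $R$ with the following properties:

- $R$ has weight at most $(2n-1)\kappa$ and degree at most $2n-2$ in $\mu$;
- $g_\xi$ divides both $R(\cdot,\xi)$ and $R^\star(\cdot,\xi)$ at every zero $\xi$ of $b_1\cdots b_{n-1}$.

By Lemma 3.1, $\mathcal N$ contains $N$. It also contains $\gamma(t)a_i^\star a_j$ whenever $\deg\gamma\le\kappa$. We show by induction on the degree in $\mu$ that these products span $\mathcal N$.

Let $R\in\mathcal N$ have degree $r$ in $\mu$ and leading coefficient $\rho(t)$. Put
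$$
m=\min(r+1,n),\qquad s=2m-2-r,\qquad B=b_m\cdots b_{n-1}.
$$
At a zero $\xi$ of $B$ we have $\deg g_\xi>r$, so $\rho(\xi)=\rho(-\xi)=0$. Thus $\rho=BB^\star\tilde\rho$, where $\deg\tilde\rho\le(s+1)\kappa$.

The products $a_i^\star a_j$ of degree $r$ are those with $i=m-l$ and $j=m-s+l$, for $l=0,\dots,s$. Their leading coefficients are
$$
\pm BB^\star\,(b_{m-1}^\star\cdots b_{m-l}^\star)\,(b_{m-s+l}\cdots b_{m-1}).
$$
By Lemma A.1, $\rho$ is a combination of these, with real polynomial coefficients of degree at most $\kappa$. Subtracting the corresponding products from $R$ gives an element of $\mathcal N$ of lower degree. ∎

The construction requires only the roots of finitely many polynomials in one variable, and linear algebra. The second hypothesis holds whenever $H_K$ is singular, as it is in the $\mathcal H_\infty$ application of [1].

**Corollary 3.4.** *For all $n$ and $K$, every symmetric spectrum of a problem (1.1) is attained by a Hamiltonian problem of size $2n$ with delays $\tau,\dots,(K+1)\tau$. It is also attained by one with delays $\frac\tau2,\tau,\frac{3\tau}2,\dots,K\tau$.*

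*Proof.* We have $\mathcal P_{n,K}\subset\mathcal P_{n,K+1}$, and one of $K$ and $K+1$ is even. Moreover $p(\lambda,z^2)\in\mathcal P_{n,2K}$. ∎

## 4. A parity obstruction

Let $A\in\mathbb R^{2n\times2n}$ have no real eigenvalues. Let $\mathcal J$ be the real matrix that acts as $\jmath$ and $-\jmath$ on the spectral subspaces of $A$ for the upper and the lower half-plane, respectively. It is a complex structure on $\mathbb R^{2n}$, so the sign
$$
\operatorname{or}(A)=\operatorname{sign}\det[x_1,\mathcal Jx_1,\dots,x_n,\mathcal Jx_n]
$$
is the same for every basis of this form. This sign is locally constant in $A$. It is unchanged by positive scalings and by real similarities with positive determinant.

We write $\nu_-(S)$ for the number of negative eigenvalues of $S$, and $\operatorname{Pf}$ for the Pfaffian.

**Lemma 4.1.** *Let $A$ be as above, let $\Omega$ be real, skew-symmetric and nonsingular, and let $S=\Omega A$ be symmetric. Then $\nu_-(S)$ is even and*
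$$
(-1)^{\nu_-(S)/2}=\operatorname{or}(A)\operatorname{sign}\operatorname{Pf}\Omega .
$$

*Proof.* The spectrum of $A$ is symmetric about both axes. By Hermite interpolation, $\mathcal J$ is therefore a real odd polynomial in $A$. Since $A^\top\Omega=-\Omega A$, it follows that $\Sigma=\Omega\mathcal J$ is symmetric. The matrices $(1-s)A+s\mathcal J$, $0\le s\le1$, are nonsingular, so $\nu_-(S)=\nu_-(\Sigma)$.

We have $\mathcal J^\top\Sigma\mathcal J=\Sigma$, so $\Sigma$ is the real part of a Hermitian form on $(\mathbb R^{2n},\mathcal J)$. Hence there is a $\Sigma$-orthogonal basis $T=[x_1,\mathcal Jx_1,\dots,x_n,\mathcal Jx_n]$ with $x_j^\top\Sigma x_j=\epsilon_j=\pm1$. Then $\nu_-(\Sigma)$ is twice the number of negative $\epsilon_j$. The matrix $T^\top\Omega T$ is block diagonal with blocks $\epsilon_j\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Thus $\det T\operatorname{Pf}\Omega=\prod_j\epsilon_j$. ∎

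In Section 5 we need the obstruction for a slightly larger class of objects.

**Definition 4.2.** Let $h\in\{0,1\}$ and $w=(-h,0,\dots,0,h)\in\mathbb Z^{2n}$. A *representation of $p$ with defect $h$* is a pair of real matrix polynomials $\Omega(t)$, $\hat H(t)$ such that
$$
\deg\Omega_{ij}\le w_i+w_j,\qquad \deg\hat H_{ij}\le\kappa-w_i+w_j,\qquad \det\Omega\not\equiv0,
$$
$$
\Omega^\star=-\Omega,\qquad(\Omega\hat H)^\star=\Omega\hat H,\qquad\det(\mu I-\hat H)=P.
$$

A negative degree bound means that the entry vanishes. The bounds imply that $\det\Omega$ is constant. If $h=0$, then $\Omega$ is constant and congruent to $J$. So $p$ is attainable if and only if it has a representation with defect 0.

Put $T(t)=\operatorname{diag}(t^{-w_j})$, which has determinant 1, and define
$$
\Omega_\infty=\lim_{t\to\infty}T^\star\Omega T,\qquad \hat H_\infty=\lim_{t\to\infty}t^{-\kappa}T^{-1}\hat HT .
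$$
Then $\Omega_\infty$ is skew-symmetric and nonsingular, and $\Omega_\infty\hat H_\infty$ is symmetric. The characteristic polynomial of $\hat H_\infty$ is $P(\cdot,\infty)$.

For $\theta\ne\pi$, the inertia function of the representation is defined by
$$
\nu(\omega,\theta)=\nu_-\big(\Omega(t)(\mu I-\hat H(t))\big),\qquad t=\jmath\tan\tfrac\theta2,\quad\mu=\jmath\omega(1-t^2)^K. \tag{4.1}
$$
After congruence by $T$ and division by $(1-t^2)^K>0$, the Hermitian matrix in (4.1) converges to $\Omega_\infty(\jmath\omega I-(-1)^K\hat H_\infty)$ as $\theta\to\pi$. This extends $\nu$ to a locally constant function on $\mathcal C\setminus\Gamma$. For $h=0$ it is the inertia function of Section 2.3.

**Proposition 4.3.** *If $p$ has no real zero, then every representation of $p$ with defect $h$ satisfies*
$$
\nu(o_0)-\nu(o_\pi)\equiv2(nK+h)\pmod4 .
$$

*Proof.* None of the matrices $\hat H(t)$, $t\ge0$, and $\hat H_\infty$ has a real eigenvalue. Hence $\operatorname{or}(\hat H(0))=\operatorname{or}(\hat H_\infty)$.

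We claim that $\operatorname{Pf}\Omega_\infty=(-1)^h\operatorname{Pf}\Omega(0)$. This is clear for $h=0$. For $h=1$, the first row of $\Omega$ is $(0,\dots,0,\alpha)$ with $\alpha$ constant. The central block $\Omega'$ of size $2n-2$ is also constant. So $\operatorname{Pf}\Omega(0)=\alpha\operatorname{Pf}\Omega'$. In $\Omega_\infty$ the central block is unchanged and $\alpha$ is replaced by $(-t)\alpha t^{-1}=-\alpha$. This proves the claim.

Let $m_0=\nu_-(\Omega(0)\hat H(0))$ and $m_\infty=\nu_-(\Omega_\infty\hat H_\infty)$. By Lemma 4.1, both are even and $m_0\equiv m_\infty+2h\pmod4$. Now $\nu(o_0)=2n-m_0$. Furthermore, $\nu(o_\pi)=2n-m_\infty$ if $K$ is even, and $\nu(o_\pi)=m_\infty$ if $K$ is odd. In both cases $\nu(o_\pi)\equiv2n-m_\infty+2nK\pmod 4$, and the result follows. ∎

**Corollary 4.4.** *No exceptional polynomial is attainable. Exceptional polynomials exist whenever $nK$ is odd.*

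*Proof.* If $p$ is exceptional, then $\nu(o_0)=\nu(o_\pi)$ for every representation, and Proposition 4.3 rules out $h=0$. The polynomial
$$
p=\big(\lambda^2+\tfrac54+\tfrac12(z^{2K}+z^{-2K})\big)^n
$$
has no real zero, and $f(0,\theta)=(\frac54+\cos2K\theta)^n>0$ for all $\theta$. ∎

For $n=K=1$ this is the example from the introduction.

## 5. Prescribing the spectrum and the inertia

For regular polynomials, the congruence of Proposition 4.3 is the only constraint.

**Theorem 5.1.** *Let $p\in\mathcal P_{n,K}$ be regular, and let $\nu$ be an inertia pattern for $p$. There is a Hamiltonian problem (1.1) with characteristic polynomial $p$ and inertia function $\nu$ if and only if $p$ has a real zero or*
$$
\nu(o_0)-\nu(o_\pi)\equiv2nK\pmod4. \tag{5.1}
$$

*Proof.* Necessity is Proposition 4.3. For sufficiency, let $X$ be the compact Riemann surface of the irreducible curve $p=0$, and let $g$ be its genus. The function $t$ has degree $2n$ on $X$.

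The maps $(\lambda,z)\mapsto(-\lambda,1/z)$ and $(\lambda,z)\mapsto(\bar\lambda,\bar z)$ induce commuting involutions $\iota$ and $\sigma$ of $X$. By (b), the points of $\Gamma$ are smooth points of the curve, so we may regard $\Gamma$ as a subset of $X$. It is the fixed set of $\sigma\iota$. A fixed point of $\iota$ would lie over $o_0$ or $o_\pi$. There $\nabla f=0$ by symmetry, so these points are not on $\Gamma$. Hence $\iota$ has no fixed points.

A meromorphic function $u$ is called *real* if $u(\sigma x)=\overline{u(x)}$. For a divisor $\mathfrak d$, let $L(\mathfrak d)$ consist of zero and the functions with $\operatorname{div}u\ge-\mathfrak d$. If $\sigma\mathfrak d=\mathfrak d$, this space has a basis of real functions.

**Step 1: a differential with prescribed signs.** For $x\in\Gamma$, let $\epsilon(x)=\pm1$ be the value of $\nu$ on the side $f>0$ minus its value on the side $f<0$. The function $\epsilon$ is continuous and invariant under the reflection.

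By the Stone–Weierstrass theorem and symmetrization, there is an invariant real polynomial in $\omega,\cos\theta,\sin\theta$ that has sign $\epsilon$ on $\Gamma$. We can write it as $c(\jmath\omega,e^{\jmath\theta})$, where $c\in\mathbb R[\lambda,z,z^{-1}]$ and $c(-\lambda,1/z)=c(\lambda,z)$. If $\Gamma$ is empty, take $c=1$.

The differential
$$
\eta=\frac{c\,\mathrm dz}{z\,p_\lambda},\qquad p_\lambda=\frac{\partial p}{\partial\lambda},
$$
is real and $\iota$-invariant. Since $\mathrm dz/p_\lambda=-\mathrm d\lambda/p_z$, it has no zeros or poles on $\Gamma$. The support of its divisor therefore consists of pairs $\{x,\iota x\}$ with $\sigma x=x$, and of quadruples $\{x,\sigma x,\iota x,\sigma\iota x\}$ of distinct points. Hence there is a divisor $\mathfrak d$ with
$$
\sigma\mathfrak d=\mathfrak d,\qquad\mathfrak d+\iota\mathfrak d=\operatorname{div}\eta. \tag{5.2}
$$
Its degree is $g-1$. Among all solutions of (5.2), choose one for which $h=\dim L(\mathfrak d)$ is minimal.

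**Step 2: $h\le1$, and $h=0$ if $p$ has a real zero.** Suppose that $\mathfrak e\subset X$ is a nonempty finite $\sigma$-invariant set with two properties:

- $\mathfrak e$ is disjoint from $\iota\mathfrak e$ and from the supports of $\mathfrak d$ and $\iota\mathfrak d$;
- evaluation at $\mathfrak e$ maps $L(\mathfrak d)$ onto $\mathbb C^{\mathfrak e}$.

For $u\in L(\mathfrak d)$ and $v\in L(\mathfrak d+\iota\mathfrak e)$, the differential $u\,(v\circ\iota)\,\eta$ has at most simple poles, all in $\mathfrak e$. Its residues sum to zero. As the values of $u$ on $\mathfrak e$ are arbitrary, $v$ has no pole in $\iota\mathfrak e$. Thus
$$
L(\mathfrak d+\iota\mathfrak e-\mathfrak e)=L(\mathfrak d-\mathfrak e),
$$
which has dimension less than $h$. The divisor $\mathfrak d+\iota\mathfrak e-\mathfrak e$ also satisfies (5.2), so no such $\mathfrak e$ can exist.

If $h\ge2$, take independent real $u_1,u_2\in L(\mathfrak d)$. Their quotient is nonconstant, hence nonreal on a nonempty open set. A generic point $x$ of this set gives an admissible $\mathfrak e=\{x,\sigma x\}$, which is impossible.

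If $h=1$ and $p$ has a real zero, then $\sigma$ has infinitely many fixed points by (c). All but finitely many of them give an admissible $\mathfrak e=\{x\}$, which is again impossible.

**Step 3: a representation with defect $h$.** Let $\mathfrak f$ be the polar divisor of $t$. We use the classical normal basis theorem for function fields (see [6]), applied over $\mathbb R$. It provides real functions $u_1,\dots,u_{2n}$, forming a basis of the function field over $\mathbb C(t)$, and integers $w_1\le\dots\le w_{2n}$ such that
$$
\{t^lu_j:0\le l\le m-w_j\}\ \text{ is a basis of }\ L(\mathfrak d+(m+1)\mathfrak f)\quad\text{for every }m\in\mathbb Z .
$$
For large $m$ this space has dimension $2n(m+1)$ by Riemann–Roch, so $\sum_jw_j=0$. Taking $m=-1$ gives $h=\sum_j\max(0,-w_j)$. Since $h\le1$, we find $w=(-h,0,\dots,0,h)$.

We have $\operatorname{div}\mu\ge-\kappa\mathfrak f$. Hence $\mu u_j=\sum_iu_i\hat H_{ij}(t)$ with real polynomials $\hat H_{ij}$ of degree at most $\kappa-w_i+w_j$. The matrix $\hat H$ represents multiplication by $\mu$, so its characteristic polynomial is $P$. Define
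$$
\Omega_{ij}(t)=\sum_{x:\ t(x)=t}u_i(\iota x)\,u_j(x)\,\frac{\eta}{\mathrm dt}(x). \tag{5.3}
$$
Then $\Omega_{ij}\,\mathrm dt$ is the trace of a real differential whose divisor is at least $-(w_i+w_j+2)\mathfrak f$. The trace of a locally holomorphic differential is holomorphic. Therefore $\Omega_{ij}$ is a real polynomial of degree at most $w_i+w_j$.

The entries of $\Omega\hat H$ are given by (5.3) with an additional factor $\mu(x)$. The functions $t$, $\mu$ and $\eta/\mathrm dt$ all change sign under $\iota$. Substituting $\iota x$ for $x$ thus gives $\Omega^\star=-\Omega$ and $(\Omega\hat H)^\star=\Omega\hat H$.

For all but finitely many $t$, the fibre consists of $2n$ points $x_l$ with distinct values of $\lambda$, and the following hold: the matrices $[u_j(x_l)]$ and $[u_j(\iota x_l)]$ are invertible, and $\eta/\mathrm dt$ is finite and nonzero on the fibre. For these $t$, the matrix $\Omega(t)$ is invertible. So $(\Omega,\hat H)$ is a representation with defect $h$.

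**Step 4: its inertia function is $\nu$.** Take $t$ and $\mu$ as in (4.1), with $t$ generic in the sense just described. Then $\sigma\iota$ permutes the fibre. For $y\in\mathbb C^{2n}$ and $u=\sum_jy_ju_j$,
$$
y^H\Omega(\mu I-\hat H)y=\sum_l\gamma_l\,\overline{u(\sigma\iota x_l)}\,u(x_l),\qquad\gamma_l=(\mu-\mu(x_l))\frac{\eta}{\mathrm dt}(x_l).
$$
The values $u(x_l)$ are coordinates on $\mathbb C^{2n}$. Each pair of points interchanged by $\sigma\iota$ contributes one positive and one negative eigenvalue, whatever $\omega$ is.

For a point $x_l=(\omega_l,\theta)\in\Gamma$, we use $\mathrm dz/z=2\,\mathrm dt/(1-t^2)$ and $f_\omega=\jmath p_\lambda$ to obtain
$$
\gamma_l=-2(1-t^2)^{K-1}\,c(x_l)\,\frac{\omega-\omega_l}{f_\omega(x_l)} .
$$
Near $\omega_l$ this has the sign of $-\epsilon(x_l)f$. So on this vertical line, the inertia function has the same jumps as $\nu$.

For large $\omega$, the inertia function equals $\nu_-(\jmath\Omega(t))$. Since $\det\Omega$ is a nonzero constant, this equals $\nu_-(\jmath\Omega(0))=n$. The two functions thus agree on all but finitely many vertical lines. Being locally constant, they agree on $\mathcal C\setminus\Gamma$.

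**Step 5: conclusion.** If $h=1$, then $p$ has no real zero by Step 2, so (5.1) holds by hypothesis. This contradicts Proposition 4.3. Hence $h=0$, and the representation gives the required Hamiltonian problem. ∎

We can now answer the question from the introduction.

**Theorem 5.2.**

1. *If $nK$ is even, every $p\in\mathcal P_{n,K}$ is attainable.*
2. *If $nK$ is odd, the exceptional polynomials form a nonempty open set $\mathcal E$, and none of them is attainable. A regular polynomial is attainable if and only if it is not exceptional. The closure of the set of attainable polynomials is $\mathcal P_{n,K}\setminus\mathcal E$.*

*Proof.* Assertion 1 is contained in Theorem 3.3. The first sentence of assertion 2 follows from Lemma 2.3 and Corollary 4.4. Let $nK$ be odd and $p\notin\mathcal E$.

Suppose first that $p$ has a real zero. If $p$ is regular, it is attainable by (c) and Theorem 3.3. In any case, for $\varepsilon>0$ the polynomial $P-\varepsilon(1+t^2)^{2nK}$ takes negative values on $\mathbb R^2$. It therefore has real zeros for an interval of values of $t$, and is attainable. So $p$ is a limit of attainable polynomials.

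Suppose next that $p$ has no real zero. Then $f(o_0)>0$ and $f(o_\pi)>0$, and every path from $o_0$ to $o_\pi$ meets $\Gamma$. Since $n$ is odd, $f<0$ for large $|\omega|$. If $p$ is regular, define

- $\nu=n$ where $f<0$;
- $\nu=n-1$ on the component of $\{f>0\}$ that contains $o_0$;
- $\nu=n+1$ on the rest of $\{f>0\}$.

This is an inertia pattern, and $\nu(o_0)-\nu(o_\pi)=-2$. So (5.1) holds and $p$ is attainable.

If $p$ is not regular, take a small $\varepsilon>0$ and a regular $\tilde p$ sufficiently close to $p-\varepsilon$. Then $\tilde p$ has no real zero. The corresponding function $\tilde f$ is positive at $o_0$ and $o_\pi$ and negative on the compact set $\Gamma$. Hence $\tilde p$ is not exceptional, and it is attainable by the previous case. So $p$ is again a limit of attainable polynomials. ∎

## 6. Illustration

### 6.1. Example 1

The case $n=K=1$ can be checked by hand. With $x=z+z^{-1}$, the Hamiltonian problems are
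$$
H(z)=\alpha(z-z^{-1})I_2+N_0+xN_1,\qquad\operatorname{tr}N_0=\operatorname{tr}N_1=0 .
$$
The elements of $\mathcal P_{1,1}$ are $p=(\lambda-\alpha(z-z^{-1}))^2+Q(x)$ with $\deg Q\le2$. Such a $p$ is attainable exactly when $Q$ can be written as $\det(N_0+xN_1)$.

On traceless matrices, the determinant is a quadratic form with one positive and two negative squares. So the only unattainable $Q$ are the quadratics with positive leading coefficient and no real root. These are precisely the exceptional cases. Indeed, the absence of real zeros requires a positive leading coefficient and $Q>0$ for $|x|\ge2$, and the path from $o_0$ to $o_\pi$ requires $Q>0$ on $[-2,2]$.

For $\alpha=0$ and $Q=x^2-1$, the set $\Gamma$ consists of one oval around $o_0$ and one around $o_\pi$. There are four inertia patterns, given by $\nu(o_0),\nu(o_\pi)\in\{0,2\}$. By Theorem 5.1, only the two with $\nu(o_0)\neq\nu(o_\pi)$ occur. They are attained by $H=\pm\left[\begin{smallmatrix}0&x-1\\-x-1&0\end{smallmatrix}\right]$.

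### 6.2. Example 2

The second example determines how many eigenvalues of a Hamiltonian problem can cluster near the origin. We use the bound of Pólya and Szegő [14, Part III, Problem 206.2], which was applied to multiple roots of scalar delay equations in [9].

The bound concerns a nonzero function $\sum_lq_l(\lambda)e^{\beta_l\lambda}$, with polynomials $q_l$ and real $\beta_l$ in an interval of length $\Delta$. In a closed horizontal strip of width $W$, such a function has at most $\sum_l(\deg q_l+1)-1+\Delta W/(2\pi)$ zeros.

**Corollary 6.1.** *Let $nK$ be even, $m=2n(2nK+K+1)$ and $\mathcal S=\{\lambda:|\operatorname{Im}\lambda|<\pi/(4nK\tau)\}$. Every multiset of $m$ points in $\mathcal S$ that is symmetric about both axes is exactly the part in $\mathcal S$ of the spectrum of some Hamiltonian problem (1.1). No problem (1.1) has more than $m$ eigenvalues in $\mathcal S$.*

*Proof.* The polynomials $c_j$ in (2.1) have $m$ coefficients in total. With $\Delta=4nK\tau$, the bound gives at most $m$ zeros of $D$ in $\mathcal S$. It gives at most $m-1$ zeros for a nonzero function of the same form without the term $\lambda^{2n}$, also when its coefficients are complex.

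Hence prescribing $m$ zeros gives a nonsingular linear system for the coefficients. By uniqueness, its solution is real and satisfies (2.2). Theorem 3.3 completes the proof. ∎

For instance, a $4\times4$ Hamiltonian problem with a single delay can have a zero eigenvalue of multiplicity 24. It can also have 24 simple imaginary eigenvalues in an arbitrarily small neighbourhood of the origin.

## 7. Conclusions and outlook

For commensurate delays, Hamiltonian structure restricts the spectrum beyond its symmetry exactly when $nK$ is odd. The restriction is a congruence between the inertias at $z=1$ and $z=-1$, and it disappears when one further delay is allowed. For regular spectra, the same congruence is the only obstruction to prescribing an inertia pattern.

Three questions remain. First, for odd $nK$, consider the non-regular, non-exceptional polynomials that have no real zero at any $t\notin\{0,\infty\}$. We have shown only that they are limits of attainable polynomials, although we expect them to be attainable, as they are for $n=K=1$. Second, our arguments do not cover rationally independent delays. Third, we have not studied the conditioning of the construction in Section 3, which matters if it is used to generate test problems for methods such as that of [1].

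## Appendix A. A lemma on polynomials

**Lemma A.1.** *Let $u_1,\dots,u_s,v_1,\dots,v_s\in\mathbb R[t]$ have degree $\kappa$, and let every $u_i$ be coprime to every $v_j$. Then every real polynomial $\rho$ of degree at most $(s+1)\kappa$ can be written as*
$$
\rho=\sum_{l=0}^s\gamma_l\,u_1\cdots u_l\,v_{l+1}\cdots v_s,\qquad\gamma_l\in\mathbb R[t],\quad\deg\gamma_l\le\kappa .
$$

*Proof.* The case $s=0$ is trivial. For $s\geq1$, choose $\gamma_s$ of degree less than $\kappa$ such that $v_s$ divides $\rho-\gamma_su_1\cdots u_s$. The quotient has degree at most $s\kappa$, and the induction hypothesis applies to it. ∎

## Appendix B. Proof of Lemma 2.3

The monic polynomials $(1+t^2)^{-2nK}P((1+t^2)^K\mu,t)$ depend continuously on $p$ and on $t$ in the compact set $\mathbb R\cup\{\infty\}$. So the absence of real zeros is an open condition. The existence of a path on which $f\neq0$ is open as well, and hence so is being exceptional.

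It remains to show that each of (a), (b) and (c) holds on an open dense set.

*Condition (a).* The roots of $P(\cdot,t)$ are $O(|t|^\kappa)$. So a monic factor of degree $j$ in $\mu$ has weight at most $j\kappa$, and its coefficients are bounded in terms of those of $P$. The reducible complex polynomials therefore form a closed constructible set, which is algebraic. By Eisenstein's criterion, this set does not contain $\lambda^{2n}+z+z^{-1}\in\mathcal P_{n,K}$. Its complement in $\mathcal P_{n,K}$ is thus open and dense.

*Condition (b).* It is open because $\Gamma$ is bounded, locally uniformly in $p$. By Sard's theorem, it holds for $p+\varepsilon$ for almost every $\varepsilon$.

*Condition (c).* If $p$ has a real zero, then $P-\varepsilon(1+t^2)^{2nK}$ takes negative values on $\mathbb R^2$ for every $\varepsilon>0$. Taking a negative value is an open condition, and it implies real zeros for an interval of values of $t$. The absence of real zeros is open too, so (c) holds on an open dense set. ∎

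## References

1. P. Appeltans and W. Michiels, *A structure preserving shift-invert infinite Arnoldi algorithm for a class of delay eigenvalue problems with Hamiltonian symmetry*, arXiv:2110.02665, 2021.
2. A. Beauville, M. S. Narasimhan and S. Ramanan, *Spectral curves and the generalised theta divisor*, J. Reine Angew. Math., 398 (1989), pp. 169–179.
3. A. C. Dixon, *Note on the reduction of a ternary quantic to a symmetrical determinant*, Proc. Cambridge Philos. Soc., 11 (1902), pp. 350–351.
4. C. Hanselka, *Characteristic polynomials of symmetric matrices over the univariate polynomial ring*, arXiv:1610.06634, 2016.
5. J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60 (2007), pp. 654–674.
6. F. Hess, *Computing Riemann–Roch spaces in algebraic function fields and related topics*, J. Symbolic Comput., 33 (2002), pp. 425–445.
7. D. S. Mackey, N. Mackey, C. Mehl and V. Mehrmann, *Jordan structures of alternating matrix polynomials*, Linear Algebra Appl., 432 (2010), pp. 867–891.
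8. C. B. Manzaneda and R. L. Soto, *Hamiltonian realization of spectra*, arXiv:1903.10313, 2019.
9. G. Mazanti, I. Boussaada and S.-I. Niculescu, *Multiplicity-induced-dominancy for delay-differential equations of retarded type*, J. Differential Equations, 286 (2021), pp. 84–118.
10. V. Mehrmann and D. Watkins, *Structure-preserving methods for computing eigenpairs of large sparse skew-Hamiltonian/Hamiltonian pencils*, SIAM J. Sci. Comput., 22 (2001), pp. 1905–1925.
11. W. Michiels and S. Gumussoy, *Characterization and computation of $\mathcal H_\infty$ norms for time-delay systems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2093–2115.
12. D. Mumford, *Theta characteristics of an algebraic curve*, Ann. Sci. École Norm. Sup. (4), 4 (1971), pp. 181–192.
13. B. Plestenjak, *Minimal determinantal representations of bivariate polynomials*, arXiv:1607.03969, 2016.
14. G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*, Springer, Berlin, 1972.
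15. J. Radon, *Zur mechanischen Kubatur*, Monatsh. Math., 52 (1948), pp. 286–300.
16. V. Vinnikov, *Self-adjoint determinantal representations of real plane curves*, Math. Ann., 296 (1993), pp. 453–479.
17. H. Zelaci, *Hitchin systems for invariant and anti-invariant vector bundles*, arXiv:1612.06910, 2016.
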